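# On the Averages of Kernel Loss Classes and the Error of the Sample Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the Rademacher averages of the squares of the functions in the unit ball of a separable reproducing kernel Hilbert space. The formula holds for i.i.d. samples of any size, whenever the diagonal of the kernel is integrable. It involves that diagonal and $L_q$ analogues of the eigenvalues of the integral operator. It yields matching upper and lower bounds on the localized Rademacher averages of the squared loss class for every square integrable target. It also gives the expected operator norm error of the (uncentered) sample covariance of any square integrable random vector, up to absolute constants and an additive term $\|\Sigma\|/\sqrt n$.

## 1. Introduction

The subject of this article is the true size of the random averages that govern learning with the squared loss in a kernel class.

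Let $(\Omega,\mu)$ be a probability space, let $X,X_1,\dots,X_n$ be independent with law $\mu$, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent random signs. By a *kernel* we mean a positive semidefinite function $K$ with $\mathbb EK(X,X)<\infty$, whose reproducing kernel Hilbert space is separable and consists of measurable functions. The norm of this space is $\|\cdot\|_K$, and its unit ball is the kernel class $H_K$. The eigenvalues of the integral operator of $K$ on $L_2(\mu)$ are $\lambda_1\ge\lambda_2\ge\cdots$. We write $a\sim b$ if $ca\le b\le Ca$ for absolute constants $c,C>0$, and we put $\|\mu_n-\mu\|_F=\sup_{f\in F}|n^{-1}\sum_if(X_i)-\mathbb Ef|$.

Given a target $T\in L_2(\mu)$, let $h^*$ be a nearest point to $T$ in $H_K$. The loss class consists of the functions $\ell_h=(h-T)^2-(h^*-T)^2$, $h\in H_K$. For bounded kernels and $r,\lambda_1\ge1/n$, Mendelson (2003) showed that the Rademacher average of $\{f\in H_K:\mathbb Ef^2\le r\}$ is of order $\sqrt n\,\psi(r)$, where $\psi^2(r)=\sum_j\min\{r,\lambda_j\}$.

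Empirical minimization, however, is controlled by the averages of the loss class. For these his argument gives only an upper bound, which can be far from the truth. With $g=h-h^*$ we have
$$\ell_h=g^2+2(h^*-T)g .$$
The second term is linear and easy to handle. It vanishes when the target is in the class, and then only the squares remain. Since localization amounts to a change of kernel (Section 5), the quantity to understand is
$$\mathbb E\sup_{f\in H_K}\Big|\sum_{i=1}^n\varepsilon_if^2(X_i)\Big|=\mathbb E\Big\|\sum_{i=1}^n\varepsilon_i\,\Phi(X_i)\otimes\Phi(X_i)\Big\|,\qquad \Phi(x)=K(x,\cdot).$$
This is an operator norm, and the spectrum does not determine it. The following parameters do.

**Definition 1.1** *Put $R_K=\mathbb E\max_{i\le n}K(X_i,X_i)$ and $\Omega_0=\{x:K(x,x)\le2R_K\}$. Let*
$$\sigma_K^2=n\sup_{f\in H_K}\int_{\Omega_0}K(x,x)f^2(x)\,d\mu,\qquad
\lambda_k^{(s)}=\inf_{\operatorname{codim}V<k}\ \sup_{f\in H_K\cap V}\Big(\int_{\Omega_0}f^{2s}d\mu\Big)^{1/s},$$
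*where $V$ ranges over closed subspaces. With $k$ and $s$ ranging over integers, set*
$$\Lambda_K=\sup_{k\ge3,\ s\ge2}\ \frac{\log k}{s}\Big(\frac n{\log k}\Big)^{1/s}\lambda_k^{(s)},\qquad \Gamma_n(K)=R_K+\sigma_K+\Lambda_K .$$

If $\Omega_0=\Omega$, then $\lambda_k^{(1)}=\lambda_k$ by the minimax principle. In general $\lambda_k^{(s)}$ is a squared Gelfand width of $H_K$ in $L_{2s}(\Omega_0,\mu)$. Our main result is the following.

**Theorem 1.2** *For every probability measure $\mu$, every kernel $K$ and every $n\ge 1$,*
$$\mathbb E\sup_{f\in H_K}\Big|\sum_{i=1}^n\varepsilon_if^2(X_i)\Big|\sim\Gamma_n(K).$$
*In particular, let $X$ be a random vector in a real separable Hilbert space with $\mathbb E|X|^2<\infty$, let $\Sigma=\mathbb EX\otimes X$, and let $K(x,y)=\langle x,y\rangle$. Then*
$$\mathbb E\Big\|\frac1n\sum_{i=1}^nX_i\otimes X_i-\Sigma\Big\|+\frac{\|\Sigma\|}{\sqrt n}\sim\frac{\Gamma_n(K)}n .$$

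Theorem 5.1 deduces a two-sided estimate for the localized averages of the loss class of any target. The answer is simplest in the noise-free case. Let $K_r$ be the reproducing kernel of the norm $(\|f\|_K^2+r^{-1}\mathbb Ef^2)^{1/2}$. It has the eigenfunctions of $K$ and the eigenvalues $r\lambda_j/(r+\lambda_j)$. As in Mendelson (2003), let
$$V_r=\{r\ell_h/\mathbb E\ell_h:\ h\in H_K,\ \mathbb E\ell_h\ge r\}.$$

**Theorem 1.3** *If $T\in\frac12H_K$ and $0<r\le\lambda_1/64$, then*
$$\mathbb E\|\mu_n-\mu\|_{V_r}+\frac r{\sqrt n}\sim\frac{\Gamma_n(K_r)}n .$$
*The probability that some empirical minimizer has expected loss at least $r$ is at most $C\Gamma_n(K_r)/(nr)$.*

For example, take $\lambda_1=1$ and $\lambda_{2j}=\lambda_{2j+1}=(j+1)^{-2}$. Put $D=\sum_j\lambda_j/(\lambda_j+r)$ and assume that $n\ge D\log D$. The spectral bound $\psi(r)/\sqrt n$ is of order $\sqrt{rD/n}$. The quantity in Theorem 1.3 is of order $r\sqrt{D/n}$ if the eigenfunctions are independent signs, and of order $r\sqrt{D\log D/n}$ if they are the trigonometric system. The computation is in Section 5.

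Let us compare Theorem 1.2 with earlier work. The inequality of Rudelson (1999), see also Mendelson and Pajor (2006), applies to all bounded vectors. It contains a logarithmic factor, which some distributions need and others do not. That factor has been removed under assumptions on the law, such as log-concavity (Adamczak et al., 2010), regularity of projections (Srivastava and Vershynin, 2013) or moment equivalence of marginals (Tikhomirov, 2018). Koltchinskii and Lounici (2017) found a two-sided, dimension-free formula for Gaussian vectors. Brailovskaya and van Handel (2024) and Tropp (2026) compare general sums with Gaussian models, with errors that depend on the dimension. To our knowledge, no formula for the expectation was available that is sharp for every law.

The closest results in form concern matrices with independent entries. These are the Gaussian theorems of Bandeira and van Handel (2016) and Latała, van Handel and Youssef (2018), and the formula proposed for random signs by Latała and Świątkowski (2022); see also arXiv:2612.28522. Our parameter $w$ in Section 4 is a coordinate-free version of the one in that formula. Our matrices have no independent entries, and we rely instead on the summands having rank one. Some such restriction is needed, because weak moments do not control general matrix series in this way (Bandeira, Boedihardjo and van Handel, 2023).

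Our two-sided estimates concern the averages. For the error of empirical minimization we claim only the upper bound in Theorem 1.3.

The proof has three stages. Section 2 treats a fixed sample in finite dimension, and Section 3 passes from the sample to the underlying measure. Section 4 removes the dimension and proves the lower bound. Section 5 returns to loss classes.

### 1.1 Technical Preliminaries

Through Section 4, $H$ is a real separable Hilbert space with norm $|\cdot|$, and $Z_1,\dots,Z_n$ are independent random vectors in $H$, independent of the signs, with $|Z_i|^2\le R$ for some $R>0$. We call them *admissible* if they are identically distributed or if they are all deterministic. Put
$$S=\sum_i\varepsilon_iZ_i\otimes Z_i,\qquad \hat\sigma^2=\Big\|\sum_i|Z_i|^2Z_i\otimes Z_i\Big\|,\qquad \sigma^2=\Big\|\sum_i\mathbb E|Z_i|^2Z_i\otimes Z_i\Big\| .$$
Suprema over $v$ are taken over the unit ball, so that $\sigma^2=\sup_v\mathbb E|Sv|^2$. For a random element $Y$ of a normed space, $\|Y\|_{L_p}=(\mathbb E\|Y\|^p)^{1/p}$.

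The first lemma collects standard consequences of symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12).

**Lemma 1.4** *(a) For a class $F$ of integrable functions,*
$$\mathbb E\|\mu_n-\mu\|_F+n^{-1/2}\sup_{f\in F}|\mathbb Ef|\sim n^{-1}\,\mathbb E\sup_{f\in F}\Big|\sum_i\varepsilon_if(X_i)\Big| .$$
*(b) Let $h_z:[0,\infty)\to[0,\infty)$ be $L$-Lipschitz functions that vanish at $0$ and depend measurably on $z$. For $q\ge1$,*
$$\Big\|\sup_v\sum_ih_{Z_i}(\langle Z_i,v\rangle^2)\Big\|_{L_q}\le\sup_v\sum_i\mathbb Eh_{Z_i}(\langle Z_i,v\rangle^2)+4L\|S\|_{L_q}.$$

Taking $h_z(t)=|z|^2t$ gives
$$\|\hat\sigma\|_{L_q}^2\le\sigma^2+4R\|S\|_{L_q}.\tag{1.1}$$

The next lemma is a form of the Hoffmann-Jørgensen inequality.

**Lemma 1.5** *Let $Y$ be a finite sum of independent symmetric random elements of norm at most $R$. Suppose that $p>0$ and $\Pr(\|Y\|>t)\le e^{-p}/2$. Then $\|Y\|$ is stochastically dominated by $(t+R)(1+\eta/p)$, where $\eta$ is a standard exponential variable. Consequently, for $p,q\ge1$,*
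$$\|Y\|_{L_q}\le\Big(1+\frac qp\Big)(6\|Y\|_{L_p}+R),\qquad \mathbb E\exp\Big(\frac{p\|Y\|}{12(\|Y\|_{L_p}+R)}\Big)\le e^{2p}.\tag{1.2}$$

**Proof.** Start the partial sums at any fixed index. By Lévy's inequality, applied after a cyclic reordering, they move farther than $t$ with probability at most $e^{-p}$. Restart whenever this happens. Each completed move has length at most $t+R$, so $\Pr(\|Y\|>l(t+R))\le e^{-lp}$ for every integer $l\ge0$. This proves the domination. For (1.2), take $t=6\|Y\|_{L_p}$ and use $\|\eta\|_{L_q}\le q$ and $\mathbb Ee^{\eta/2}=2$. ■

**Theorem 1.6** *(Latała, 1997) If $\xi,\xi_1,\dots,\xi_n$ are i.i.d. symmetric real random variables and $p\ge2$, then*
$$\Big\|\sum_i\xi_i\Big\|_{L_p}\sim\sup\Big\{\frac ps\Big(\frac np\Big)^{1/s}\|\xi\|_{L_s}:\ \max\{2,p/n\}\le s\le p\Big\}.$$

The letters $c$ and $C$ stand for positive absolute constants, not necessarily the same at each occurrence.

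## 2. The Averages on a Fixed Sample

In this section $Z_i=z_i$ are deterministic and $\dim H=d<\infty$. For an integer $p\ge1$, let
$$W_p=\max\Big\{\Big\|\sum_ib_iz_i\otimes z_i\Big\|:\ b\in[0,1]^n,\ \sum_ib_i^2\le p\Big\}.$$

**Theorem 2.1** *For every integer $p\ge1$, $\ \|S\|_{L_{2p}}\le d^{1/(2p)}(4\hat\sigma+8W_p)$.*

We regard $S$ as a multiplication operator and split it into a part that lowers the Walsh degree and a part that raises it. This is the Fock space view of matrix concentration; see Bandeira et al. (2026). The key step is a choice of weights, for which we adapt the barrier method of Batson, Spielman and Srivastava (2012).

**Lemma 2.2** *Let $u_1,\dots,u_n$ be unit vectors and let $1\le k\le n$. There are positive semidefinite operators $M_J$, indexed by the $(k-1)$-subsets of $\{1,\dots,n\}$, such that $\operatorname{tr}M_J\le2k$ and, for every $k$-subset $I$,*
$$\Big\|\sum_{i\in I}\frac{u_i\otimes u_i}{1+\langle M_{I\setminus i}u_i,u_i\rangle}\Big\|\le3 .$$

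**Proof.** We first process $k$ vectors in a given order. At each step we choose an operator $M$ that depends only on the preceding vectors.

For $0\preceq A\prec a$, let $\Psi(A,a)=\operatorname{tr}[(a-A)^{-1}-a^{-1}]$. This is a convex, nonincreasing function of $a$. Put $a_j=2+j/k$ and $A_0=0$. We shall maintain
$$A_j\prec a_j,\qquad\Psi(A_j,a_j)\le j.$$

At step $j$, write $a=a_j$ and $G=(a-A_{j-1})^{-1}$. The operators $M_1=G-a^{-1}$ and $M_2=G^2-a^{-2}$ are positive semidefinite. Since $\partial_a\Psi=-\operatorname{tr}M_2$, convexity gives
$$\operatorname{tr}M_1=\Psi(A_{j-1},a)\le j-1-k^{-1}\operatorname{tr}M_2 .$$
Let $M=M_1+kM_2/\operatorname{tr}M_2$, where the second term is omitted if $M_2=0$. Then $\operatorname{tr}M\le2k$.

If $u$ is the next vector, put $t=1+\langle Mu,u\rangle$ and $A_j=A_{j-1}+t^{-1}u\otimes u$. We have
$$t-\langle Gu,u\rangle=1-a^{-1}+k\langle M_2u,u\rangle/\operatorname{tr}M_2>0,$$
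so $A_j\prec a$. By the Sherman–Morrison formula,
$$\Psi(A_j,a)-\Psi(A_{j-1},a)=\frac{a^{-2}+\langle M_2u,u\rangle}{t-\langle Gu,u\rangle}\le1+k^{-1}\operatorname{tr}M_2 .$$
This completes the induction, and $\|A_k\|\le3$.

Now order $J$ uniformly at random, and take an initial segment whose length is uniform on $\{0,\dots,k-1\}$. Let $M_J$ be the expectation of the operator $M$ chosen after this segment. When $I$ is ordered uniformly at random, the segment preceding $i$ has exactly this law, with $J=I\setminus i$. Average $A_k$ over the orderings of $I$ and apply Jensen's inequality to $x\mapsto1/(1+x)$. ■

**Proof of Theorem 2.1** Discard the zero vectors and put $u_i=z_i/|z_i|$. Expand functions in $L_2(\{-1,1\}^n;H)$ as $F=\sum_IF_I\prod_{i\in I}\varepsilon_i$. Multiplication by $S$ equals $L+L^*$, where
$$(LF)_J=\sum_{i\notin J}\langle z_i,F_{J\cup i}\rangle z_i .$$
We claim that for $k\le p$, the norm of $L$ from degree $k$ to degree $k-1$ is at most $\beta=2\hat\sigma+4W_p$.

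Let $F$ and $G$ have norm one and be homogeneous of degrees $k$ and $k-1$. Then
$$\langle LF,G\rangle=\sum_{|J|=k-1}\ \sum_{i\notin J}\langle z_i,F_{J\cup i}\rangle\langle z_i,G_J\rangle.\tag{2.1}$$
Fix $J$ and write $G_J=|G_J|e$ with $|e|=1$. Put
$$\rho=\tfrac12\Big(e\otimes e+\frac{M_J}{2k}\Big),\qquad y_i=\langle\rho z_i,z_i\rangle,\qquad t_{J,i}=1+\langle M_Ju_i,u_i\rangle.$$
Since $\operatorname{tr}\rho\le1$, we have $\sum_ib_iy_i\le W_p$ for every $b$ in the definition of $W_p$.

Let $E_J$ index the $\min\{p,n\}$ largest $y_i$. Outside $E_J$ we have $y_i\le W_p/p$. Moreover,
$$N^2:=\sum_{i\notin E_J}y_i^2\le W_p^2/p.$$
Otherwise $b_i=\sqrt p\,y_i1_{\{i\notin E_J\}}/N$ would be allowed and would give $\sqrt pN\le W_p$, a contradiction. By the arithmetic-geometric mean inequality, $\langle z_i,e\rangle^2\langle M_Jz_i,z_i\rangle\le2ky_i^2$. Therefore
$$\sum_{i\notin E_J}t_{J,i}|z_i|^2\langle z_i,G_J\rangle^2\le(\hat\sigma^2+2W_p^2)|G_J|^2.$$
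On the other hand, Lemma 2.2 gives $\sum_{i\in I}\langle u_i,F_I\rangle^2/t_{I\setminus i,i}\le3|F_I|^2$. By the Cauchy–Schwarz inequality, the terms of (2.1) with $i\notin E_J$ contribute at most $\sqrt3(\hat\sigma^2+2W_p^2)^{1/2}$.

The other terms contribute at most
$$\Big(\sum_I\sum_{i\in I}\langle z_i,F_I\rangle^2\Big)^{1/2}\Big(\sum_J\sum_{i\in E_J}\langle z_i,G_J\rangle^2\Big)^{1/2}\le W_p,$$
because $|I|,|E_J|\le p$. This proves the claim.

Different degrees are orthogonal, so $\|SF\|_{L_2}\le2\beta\|F\|_{L_2}$ whenever $F$ has degree less than $p$. For a fixed unit vector $v$, the function $S^jv$ has degree at most $j$. Hence $\mathbb E|S^pv|^2\le(2\beta)^{2p}$. Summing over an orthonormal basis gives $\mathbb E\operatorname{tr}S^{2p}\le d(2\beta)^{2p}$. ■

## 3. The Averages on a Random Sample

In $W_p$ the direction is chosen after the sample has been drawn. We now show that fixed directions suffice.

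**Theorem 3.1** *Let $Z_1,\dots,Z_n$ be admissible, let $\dim H=d<\infty$, and let $p\ge\max\{1,\log d\}$. Then*
$$\|S\|_{L_p}\le C\Big(R+\sigma+\sup_v\|\langle Sv,v\rangle\|_{L_p}\Big).$$

Put
$$A_q=\max_{|I|\le q}\Big\|\sum_{i\in I}Z_i\otimes Z_i\Big\|,\qquad \mathcal M(\theta)=\sup_v\mathbb Ee^{\theta\langle Sv,v\rangle}=\sup_v\prod_i\mathbb E\cosh(\theta\langle Z_i,v\rangle^2).$$
The quantity $A_q$ is familiar from Adamczak et al. (2010). A union bound over $I$ would cost $q\log n$ in the exponent, whereas we can afford only $C(q+\log d)$.

Instead we reveal $I$ one point at a time, and weight each new point by its correlation with a combination of the preceding ones. The growth of that combination is tracked as in the analysis of the perceptron (Novikoff, 1962).

**Lemma 3.2** *Let the $Z_i$ be i.i.d. in dimension $d$. For every integer $q\ge1$, every $\theta>0$ and every $t\ge16\max\{R,q/\theta\}$,*
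$$\Pr(A_q\ge t)\le d^2\mathcal M(\theta)\exp(44q-\theta t/256).$$

**Proof.** We construct a nonnegative variable $U$ with small expectation that is large whenever $A_q\ge t$.

A *path* of length $k\ge1$ consists of distinct indices $i_1,\dots,i_k$ and nonzero integers $\alpha_1,\dots,\alpha_k$. Along a path, put $x_j=\sum_{l\le j}\alpha_lZ_{i_l}$ and
$$y_1=|Z_{i_1}|^2/d,\qquad y_j=\langle Z_{i_j},x_{j-1}\rangle^2/|x_{j-1}|^2\quad(j\ge2),$$
with $0/0=0$. Let $\varphi=\cosh-1$. Give the path the weight
$$\frac1{k!}\prod_{j=1}^k2^{-|\alpha_j|-1}\varphi(\theta y_j),$$
and let $U$ be the total weight of all paths.

Let $\bar\varphi=\sup_v\mathbb E\varphi(\theta\langle Z_1,v\rangle^2)$. Given the preceding vectors, $\varphi(\theta y_j)$ has expectation at most $\bar\varphi$. For $j=1$ this follows from convexity, by averaging over an orthonormal basis. Since $\sum_{\alpha\ne0}2^{-|\alpha|-1}=1$,
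$$\mathbb EU\le\sum_k\binom nk\bar\varphi^{\,k}\le\mathcal M(\theta).\tag{3.1}$$

Now fix a sample with $A_q\ge t$. Put $m=4q$ and
$$\kappa=\max\Big\{\Big|\sum_ia_iZ_i\Big|^2\Big/|a|^2:\ a\in\mathbb Z^n,\ 0<|a|^2\le m\Big\}.$$
There is a vector $b$ with at most $q$ nonzero coordinates such that $|b|^2=q$ and $|\sum_ib_iZ_i|^2=qA_q$. Round its coordinates at random to adjacent integers, preserving their means. The result has norm at most $2\sqrt q$, so Jensen's inequality gives $\kappa\ge A_q/4$. Thus $\kappa\ge4R$ and $\theta\kappa\ge m$.

Fix a maximizer $a$. Consider only paths that lie in its support and have $\alpha_j=a_{i_j}$, and put $s_j=\sum_{l\le j}\alpha_l^2\ge j$. Stop a path at the first $k$ for which $|x_k|^2>\kappa s_k/2$. This happens at the latest when the support is exhausted, so $k\le m$. We need two facts about these paths.

*A stopped path has a large sum $\sum_j y_j$.* Expanding $|x_k|^2$ and using the Cauchy–Schwarz inequality,
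$$\frac{\kappa s_k}2<|x_k|^2\le Rs_k+2\sum_{j=2}^k|\alpha_j|\,|x_{j-1}|\sqrt{y_j}\le Rs_k+s_k\Big(2\kappa\sum_jy_j\Big)^{1/2}.$$
Hence $\sum_jy_j\ge\kappa/32$.

*A path that has not stopped has continuations of large total weight.* Suppose that its length is $j\ge1$, and put $x'=\sum_ia_iZ_i-x_j$. Maximality gives $|x'|^2\le\kappa(|a|^2-s_j)$, while $|x_j+x'|^2=\kappa|a|^2$. Therefore
$$2\langle x_j,x'\rangle\ge\kappa s_j-|x_j|^2\ge\kappa s_j/2.$$
In particular $x_j\ne0$. Summing over the unused indices $i$ in the support of $a$,
$$\sum_i\frac{\langle Z_i,x_j\rangle^2}{|x_j|^2}\ge\frac{\langle x_j,x'\rangle^2}{m|x_j|^2}\ge\frac{\kappa j}{8m}.$$
Given the first $j-1$ indices, let $N_j$ be the sum of $(\theta y_j)^2$ over the possible choices of $i_j$. There are at most $m$ choices, so for $j\ge2$,
$$N_j\ge\frac1m\Big(\frac{\theta\kappa(j-1)}{8m}\Big)^2\ge\frac{j^2}{256m}.$$
Also $N_1\ge m/d^2\ge1/(256md^2)$, since $\sum_{a_i\ne0}|Z_i|^2\ge\kappa$.

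Generate a stopped path at random, choosing $i_j$ with probability $(\theta y_j)^2/N_j$. Note that $\varphi(u)\ge u^2e^{u/2}/8$ for $u\ge0$, that $\sum_j|\alpha_j|\le m$, and that $k!/m^k\ge e^{-m}$. By the two facts, the weight of each stopped path is at least its probability multiplied by
$$d^{-2}\,4^{-m}\frac{k!}{(2048m)^k}\,e^{\theta\kappa/64}\ge d^{-2}e^{-11m+\theta\kappa/64}.$$
The probabilities sum to one, so $U\ge d^{-2}\exp(-44q+\theta t/256)$. Apply Markov's inequality and (3.1). ■

**Proof of Theorem 3.1** By (1.2) we may assume that $p$ is an integer. Put
$$B=R+\sup_v\|\langle Sv,v\rangle\|_{L_p},\qquad \theta=\frac p{12B},\qquad x=\|S\|_{L_{2p}}<\infty.$$
Then $\mathcal M(\theta)\le e^{2p}$ by (1.2). Write $u_i=\theta\langle Z_i,v\rangle^2$. Since $\min\{u^2,u\}\le3\log\cosh u$ for $u\ge0$, Jensen's inequality gives
$$\sum_i\mathbb E\min\{u_i^2,u_i\}\le3\log\mathcal M(\theta)\le6p.\tag{3.2}$$
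We shall also use the elementary inequality
$$bu\le b^2+\min\{u^2,\delta u\}\qquad(0\le b\le\delta,\ u\ge0).\tag{3.3}$$

If the vectors are deterministic, (3.2) and (3.3) with $\delta=1$ give $W_p\le7p/\theta$. The assertion then follows from Theorem 2.1.

If they are i.i.d., take $\delta=1/500$ and $q=p/\delta^2$. A vector $b$ in the definition of $W_p$ has at most $q$ coordinates above $\delta$. By (3.3),
$$W_p\le A_q+\frac p\theta+\frac1\theta\sup_v\sum_i\min\{u_i^2,\delta u_i\}.$$
Integrating the tail in Lemma 3.2 gives $\|A_q\|_{L_{2p}}\le CB$. The function $\min\{u^2,\delta u\}$ is $2\delta$-Lipschitz, so Lemma 1.4(b) and (3.2) yield
$$\|W_p\|_{L_{2p}}\le CB+8\delta x .$$
Apply Theorem 2.1 conditionally on the sample, and use (1.1):
$$x\le4\sqrt e\,(\sigma^2+4Rx)^{1/2}+CB+64\sqrt e\,\delta x .$$
Since $64\sqrt e\,\delta<1/4$, it follows that $x\le C(\sigma+B)$. ■

## 4. Removing the Dimension

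Theorem 3.1 charges every direction with the moment of order $\log d$. For the expectation this can be wasteful. The moment of order $p$ should matter only if it is large in about $e^p$ orthogonal directions. For real $p\ge1$, put
$$w_p=\inf_{\operatorname{codim}V<e^p}\ \sup_{v\in V,\ |v|\le1}\|\langle Sv,v\rangle\|_{L_p},\qquad w=\sup_{p\ge1}w_p .$$

**Theorem 4.1** *For admissible vectors in a separable Hilbert space,*
$$\mathbb E\|S\|+R\sim R+\sigma+w .$$

For deterministic vectors one may take $R=\max_i|z_i|^2\le\min\{\sigma,\mathbb E\|S\|\}$. The theorem then reads $\mathbb E\|S\|\sim\sigma+w$, which is a data-dependent counterpart of Theorem 1.2.

For the upper bound we follow the plan of Latała, van Handel and Youssef (2018), and split the space into blocks of doubly exponential dimension. Spectral subspaces take the place of their sets of coordinates.

**Proof of the upper bound.** Projecting the vectors onto a subspace does not increase $R$, $\sigma$ or $w$. By monotone convergence we may therefore assume that $\dim H<\infty$.

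Put $B=R+\sigma+w$ and $N_j=\exp(4^j)$. For $j\ge0$, choose a subspace $U_j$ of codimension less than $N_j$ such that $\|\langle Sv,v\rangle\|_{L_{4^j}}\le B$ on its unit ball.

We define increasing subspaces $E_j$ with $\dim E_j\le N_j$, starting from $E_0=\{0\}$. Let $\Pi_j$ be the projection onto $E_j$, and put
$$D_j=\sum_i\mathbb E|\Pi_jZ_i|^2Z_i\otimes Z_i,\qquad\text{so that}\quad\operatorname{tr}D_j\le N_j\sigma^2 .$$
Let $E_{j+1}$ be spanned by $E_j$, $U_j^\perp$ and the $\lfloor N_j^3\rfloor$ leading vectors of an eigenbasis of $D_j$ (the whole basis, if it is shorter). Its dimension is at most $2N_j+N_j^3\le N_{j+1}$, and $E_j=H$ for large $j$.

Write $P_j=\Pi_j-\Pi_{j-1}$ and $Q_j=I-\Pi_j$. By construction, $\|Q_{j+1}D_jQ_{j+1}\|\le N_j^{-3}\operatorname{tr}D_j$. Hence
$$\operatorname{tr}\big[(Q_{j+1}D_jQ_{j+1})^2\big]\le\sigma^4/N_j.\tag{4.1}$$
Decompose $S=S_0+Y+Y^*$, where
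$$S_0=\sum_{|j-l|\le1}P_jSP_l,\qquad Y=\sum_i\varepsilon_iY_i,\qquad Y_i=\sum_{j\ge1}Q_{j+1}(Z_i\otimes Z_i)P_j .$$

We first bound $S_0$. Its norm is at most $3\max_j\|S^{(j)}\|$, where $S^{(j)}$ is the compression of $S$ to the range of $P_j+P_{j+1}$. This range has dimension at most $N_{j+1}$, and it lies in $U_{j-2}$ if $j\ge2$.

By (1.2), $\|\langle Sv,v\rangle\|_{L_{4^{j+1}}}\le CB$ on the unit ball of this range. For $j=1$ we use here that $\|\langle Sv,v\rangle\|_{L_2}\le\sigma$. Theorem 3.1 now gives $\|S^{(j)}\|_{L_{4^{j+1}}}\le CB$. Thus, for $t\ge2$,
$$\Pr\big(\max_j\|S^{(j)}\|>tCB\big)\le\sum_{j\ge1}t^{-4^{j+1}},$$
and $\mathbb E\|S_0\|\le CB$.

To bound $Y$, let $\Delta^2=\sum_{i\ne i'}\|Y_i^*Y_{i'}\|_{HS}^2$. With $m=\max\{j,l\}$,
$$\|P_jY_i^*Y_{i'}P_l\|_{HS}^2=|P_jZ_i|^2\,|P_lZ_{i'}|^2\,\langle Q_{m+1}Z_i,Z_{i'}\rangle^2 .$$
Group the terms according to $m$. By independence and (4.1),
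$$\mathbb E\Delta^2\le\sum_{m\ge1}\sum_{i\ne i'}\mathbb E|\Pi_mZ_i|^2|\Pi_mZ_{i'}|^2\langle Q_{m+1}Z_i,Z_{i'}\rangle^2\le\sum_{m\ge1}\frac{\sigma^4}{N_m}\le\sigma^4 .$$
The operator $\sum_iY_iY_i^*$ has the same norm as the block matrix $(Y_i^*Y_{i'})_{i,i'}$. Since $\|Y_i\|\le\|Y_i\|_{HS}\le R$, that norm is at most $R^2+\Delta$.

Consider the norm $\|\sum_iT_i^*T_i\|^{1/2}$ on families of operators $(T_i)$. For the family $(Z_i\otimes Z_i)$ it equals $\hat\sigma$. For each block diagonal of that family it is at most $\hat\sigma$, because
$$\sum_i\Big|\sum_jP_{j+l}(Z_i\otimes Z_i)P_jv\Big|^2\le\sum_j\sum_i|Z_i|^2\langle Z_i,P_jv\rangle^2\le\hat\sigma^2|v|^2 .$$
Now $Y_i$ is obtained from $Z_i\otimes Z_i$ by subtracting three block diagonals and $Y_i^*$. Hence
$$\Big\|\sum_iY_i^*Y_i\Big\|^{1/2}\le4\hat\sigma+R+\sqrt\Delta.$$
Finally,
$$Y^*Y=\sum_iY_i^*Y_i+\sum_{i\ne i'}\varepsilon_i\varepsilon_{i'}Y_i^*Y_{i'},$$
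and the last sum has expected squared Hilbert–Schmidt norm at most $2\mathbb E\Delta^2$. Therefore $\mathbb E\|Y\|\le4\mathbb E\hat\sigma+R+3\sigma$.

Together with (1.1), these estimates give $\mathbb E\|S\|\le CB+C(R\,\mathbb E\|S\|)^{1/2}$. Thus $\mathbb E\|S\|\le CB$. ■

**Proof of the lower bound.** By (1.2), $\sigma\le\|S\|_{L_2}\le C(\mathbb E\|S\|+R)$, and the same bound holds for $w_p$ when $p<20$. Put $B=\mathbb E\|S\|+\sigma$, and fix $p\ge20$ and $0<u<w_p$. It suffices to show that $u\le C(B+R)$.

By the definition of $w_p$, we can choose successively $k=\lceil e^p\rceil$ orthonormal vectors $v_j$ with $\|\langle Sv_j,v_j\rangle\|_{L_p}>u$. Let $f_j(z)=\langle z,v_j\rangle^2$. We show that many of these functions have almost disjoint supports.

Since $\sum_lf_l(z)\le|z|^2$, we have $\sum_{j,l}\sum_i\mathbb E(f_jf_l)(Z_i)\le k\sigma^2$. Put $m=\lceil e^{p/4}\rceil$, so that $m^3\le k$. Averaging over subsets, we find a set $J$ of size $m$ with
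$$\sum_{j,l\in J,\ j\ne l}\ \sum_i\mathbb E(f_jf_l)(Z_i)\le\frac{m^2\sigma^2}k\le\frac{\sigma^2}m .$$
For $j\in J$, let $g_j$ equal $f_j$ where $f_j>\max_{l\in J\setminus j}f_l$, and $0$ elsewhere. The $g_j$ have disjoint supports, and $(f_j-g_j)^2\le\sum_{l\in J\setminus j}f_jf_l$. Thus the variables $\xi_j=\sum_i\varepsilon_ig_j(Z_i)$ satisfy
$$\sum_{j\in J}\mathbb E\big(\langle Sv_j,v_j\rangle-\xi_j\big)^2\le\sigma^2/m,\qquad \mathbb E\max_{j\in J}|\xi_j|\le B.\tag{4.2}$$

We claim that $\Pr(|\xi_j|>4B)\le4/m$ for some $j\in J$. In the deterministic case put $\tilde\xi_j=\xi_j$. In the i.i.d. case, define $\tilde\xi_j$ in the same way as $\xi_j$, from a sample whose size $N$ is an independent Poisson variable of mean $n$. In both cases the $\tilde\xi_j$ are independent, because the supports are disjoint. Moreover,
$$\mathbb E\max_j|\tilde\xi_j|\le2B,\qquad \Pr(|\tilde\xi_j|>4B)\ge\tfrac14\Pr(|\xi_j|>4B).$$
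In the Poisson case, the first inequality follows by cutting the sample into $\lceil N/n\rceil$ blocks. The second follows from symmetry and $\Pr(N\ge n)\ge1/2$.

By Markov's inequality, $\prod_j\Pr(|\tilde\xi_j|\le4B)\ge1/2$. Hence $\sum_j\Pr(|\tilde\xi_j|>4B)\le\log2$, and the claim follows.

For this $j$, Chebyshev's inequality and (4.2) give
$$\Pr(|\langle Sv_j,v_j\rangle|>5B)\le5/m\le e^{-p/8}/2 .$$
By Lemma 1.5, $u<\|\langle Sv_j,v_j\rangle\|_{L_p}\le9(5B+R)$. ■

It remains to express $w$ through widths. For i.i.d. vectors, define
$$\lambda_k^{(s)}=\inf_{\operatorname{codim}V<k}\ \sup_{v\in V,\ |v|\le1}\|\langle Z_1,v\rangle^2\|_{L_s},\qquad a(k,s)=\frac{\log k}s\Big(\frac n{\log k}\Big)^{1/s}\lambda_k^{(s)} .$$
Let $\Lambda$ be the supremum of $a(k,s)$ over integers $k\ge3$ and $s\ge2$.

**Lemma 4.2** *For i.i.d. vectors, $R+\sigma+w\sim R+\sigma+\Lambda$.*

**Proof.** Fix $k$ and $s$, and put $p=\log k\ge1$. We have $n\mathbb E\langle Z_1,v\rangle^{2s}\le R^{s-2}\sigma^2$, so $a(k,s)\le R+\sigma$ if $s>p$.

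The $k$-th eigenvalue of $\mathbb EZ_1\otimes Z_1$ is at most $R/k$, so $\lambda_k^{(s)}\le Rk^{-1/s}$. Hence $a(k,s)\le(p/s)e^{-p/(2s)}R\le R$ if $k>n^2$.

In the remaining case, $p/n\le2\le s\le p$, and Theorem 1.6 gives $a(k,s)\le Cw_p$.

Conversely, $w_p\le\sigma$ for $p\le2$. For $p>2$, put $k=\lceil e^{p/2}\rceil$. For each integer $s\in[2,p+1]$, choose a subspace that almost attains $\lambda_k^{(s)}$. The intersection $V$ of these subspaces has codimension at most $pe^{p/2}<e^p$. For unit vectors $v\in V$ and these values of $s$,
$$(n/p)^{1/s}\|\langle Z_1,v\rangle^2\|_{L_s}\le(2\Lambda+R)\,s/p .$$
The left side is the $L_s$ norm with respect to a fixed measure. By Hölder's inequality, the bound therefore extends to all real $s\in[2,p]$ at the cost of a factor $2$. Theorem 1.6 gives $w_p\le C(\Lambda+R)$. ■

**Proof of Theorem 1.2** We may assume that $R_K>0$. Let $E$ be the expectation to be estimated, and put $Z_i=\Phi(X_i)1_{\Omega_0}(X_i)$. These vectors have the parameters $R=2R_K$, $\sigma=\sigma_K$ and $\Lambda=\Lambda_K$.

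With probability at least $1/2$, the whole sample lies in $\Omega_0$. Considering the first index for which $X_i\notin\Omega_0$, we get
$$R_K\ge\tfrac12\sum_i\mathbb EK(X_i,X_i)1_{\{X_i\notin\Omega_0\}}.$$
Hence $|E-\mathbb E\|S\||\le2R_K$. Also $R_K\le E$, by Jensen's inequality with respect to the signs. Thus $E\sim\mathbb E\|S\|+R$.

The first assertion now follows from Theorem 4.1 and Lemma 4.2. The second follows from the first and Lemma 1.4(a). ■

## 5. Estimating the Averages of the Loss Class

Fix $T\in L_2(\mu)$ and $r>0$, and let $\mathcal C=\{h\in H_K:\mathbb E\ell_h\le r\}$. This is the intersection of two ellipsoids that need not be concentric. We replace it by the Dikin ellipsoid at its analytic center, a standard device in interior point methods (Nesterov and Nemirovskii, 1994).

Put $q_1(h)=1-\|h\|_K^2$ and $q_2(h)=r-\mathbb E\ell_h$. By weak compactness, $q_1q_2$ attains its maximum over $\mathcal C$ at some $h_r$. The numbers $a=q_1(h_r)$ and $b=q_2(h_r)$ are positive, as one sees by testing $th^*$ with $t$ slightly below $1$. Let $K_{T,r}$ be the reproducing kernel of the equivalent Hilbert norm
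$$\Big(\frac{\|u\|_K^2}a+\frac{\mathbb Eu^2}b+L(u)^2\Big)^{1/2},\qquad L(u)=\frac{2\langle h_r,u\rangle_K}a .$$

**Theorem 5.1** *For every kernel $K$, every $T\in L_2(\mu)$, every $r>0$ and every $n\ge1$,*
$$\mathbb E\sup_{\{h\in H_K:\ \mathbb E\ell_h\le r\}}\Big|\sum_{i=1}^n\varepsilon_i\ell_h(X_i)\Big|\sim\Gamma_n(K_{T,r})+\mathbb E\Big(\sum_{i=1}^n(h^*-T)^2(X_i)\,K_{T,r}(X_i,X_i)\Big)^{1/2}.$$

**Proof.** The first order condition at $h_r$ shows that
$$\frac{q_1(h_r+u)}a=1-L(u)-\frac{\|u\|_K^2}a,\qquad \frac{q_2(h_r+u)}b=1+L(u)-\frac{\mathbb Eu^2}b .$$
Let $\mathcal E=H_{K_{T,r}}$. Both expressions are positive when $u\in\frac12\mathcal E$. If both are nonnegative, then $|L(u)|\le1$ and $\|u\|_K^2/a+\mathbb Eu^2/b\le2$. Therefore
$$h_r+\tfrac12\mathcal E\subset\mathcal C\subset h_r+2\mathcal E.$$
The convex set $G=\mathcal C-h^*$ thus contains $0$ and satisfies $G\subset4\mathcal E$ and $\mathcal E\subset G-G$.

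Fix the sample and the signs. Write $P(g)=\sum_i\varepsilon_i\ell_{h^*+g}(X_i)=Q(g)+M(g)$, where
$$Q(g)=\sum_i\varepsilon_ig^2(X_i),\qquad M(g)=2\sum_i\varepsilon_i(h^*-T)(X_i)\,g(X_i).$$
We have the identities
$$Q(g)=2P(g)-4P(g/2),\qquad Q(g-g')=2Q(g)+2Q(g')-4Q\big((g+g')/2\big).$$
Together with the two inclusions, they show that $\sup_G|P|\sim\sup_{\mathcal E}|Q|+\sup_{\mathcal E}|M|$.

Theorem 1.2 gives the expectation of the first term. The second term is the norm of a Rademacher sum in a Hilbert space, and the Kahane–Khintchine inequality gives its expectation. ■

**Proof of Theorem 1.3** Since $T\in H_K$, convexity gives $V_r=\{g^2:T+g\in H_K,\ \mathbb Eg^2=r\}$. Put $Q(g)=(\mu_n-\mu)(g^2)$ and $B=\|\mu_n-\mu\|_{V_r}$. Every such $g$ lies in $2H_{K_r}$, so $B\le4\sup_{H_{K_r}}|Q|$.

For the converse, note that $|Q(g)|\le B\,\mathbb Eg^2/r$ whenever $\|g\|_K\le1/2$ and $\mathbb Eg^2\ge r$. Let $g_0$ be a leading eigenfunction with $\mathbb Eg_0^2=4r$, so that $\|g_0\|_K\le1/4$. If $g\in\frac14H_{K_r}$, then $g_0\pm g$ have kernel norm at most $1/2$ and second moment in $[r,9r]$. Hence
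$$|Q(g)|=\Big|\tfrac12Q(g_0+g)+\tfrac12Q(g_0-g)-Q(g_0)\Big|\le13B .$$
Thus $B\sim\sup_{H_{K_r}}|Q|$. Moreover, $\sup_{H_{K_r}}\mathbb Eg^2=r\lambda_1/(r+\lambda_1)\sim r$. The first assertion follows from Lemma 1.4(a) and Theorem 1.2.

An empirical minimizer has zero empirical loss. If its expected loss is at least $r$, then $B\ge r$. Markov's inequality completes the proof. ■

We finish with the two examples from the introduction. In both, $K_r(x,x)=rD$ for every $x$. Hence $R_{K_r}=rD$, $\sigma_{K_r}\sim r\sqrt{nD}$ and $\lambda_k^{(1)}\le r\min\{1,D/k\}$.

For independent signs, Khintchine's inequality gives $\lambda_k^{(s)}\le2s\lambda_k^{(1)}$. Therefore
$$a(k,s)\le2\max\{\log k,\sqrt{n\log k}\}\,\lambda_k^{(1)}\le2r\sqrt{nD},$$
and $\Gamma_n(K_r)\sim r\sqrt{nD}$.

For the trigonometric system, interpolation between $L_1$ and $L_\infty$ gives $\lambda_k^{(s)}\le rD\max\{D,k\}^{-1/s}$. It follows that $a(k,s)\le r\sqrt{nD\log D}$ for $k\le D^2$, and $a(k,s)\le r\sqrt{nD}$ for $k>D^2$.

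For the matching lower bound, let $m$ be the largest integer with $(m+1)^{-2}\ge r$, so that $m\sim D$. A subspace of codimension less than $m$ meets the polynomials of degree at most $m$ in dimension greater than $m$. It therefore contains such a polynomial $f$ with $\mathbb Ef^2=r/2$ and $\|f\|_\infty^2\ge mr/2$, and this $f$ lies in $H_{K_r}$. By Bernstein's inequality, $|f|\ge\|f\|_\infty/2$ on an interval of length $c/m$. Hence $\lambda_m^{(2)}\ge cr\sqrt m$, and $\Gamma_n(K_r)\sim r\sqrt{nD\log D}$.
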